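# Fractional Noise Exponents of Block-Jacobi Algorithms for Joint Diagonalization of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-Jacobi algorithm for Non-symmetric Joint Diagonalization (NsJD) converges locally quadratically on exact data with a unique solution. We determine its local rate when such data are perturbed by noise of level $\varepsilon\to0$. Consider at least three complex matrices of size $m\ge3$ and a fixed periodic pivot schedule. For almost all data, the linear convergence factor per sweep is $(c+o(1))\varepsilon^{\kappa}$, where $c>0$ and $\kappa$ is a rational number that depends only on the schedule. For a cyclic ordering, $\kappa$ is the Hölder conjugate of the number of parallel stages per sweep. The row-cyclic ordering gives $\kappa=m/(m-1)$. At equal work, round-robin orderings have the largest exponent among all periodic schedules, namely $(m-1)/(m-2)$ for even $m$ and $m/(m-1)$ for odd $m$. The same law holds for the Cardoso–Souloumiac algorithm on two or more real symmetric matrices.

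**Key words:** Joint diagonalization of matrices, complex oblique manifold, block Jacobi algorithm, noise, pivot ordering, local linear convergence.

## 1 Introduction

Joint diagonalization is a standard tool in blind source separation and tensor decomposition, and it is often computed by Jacobi-type methods, cf. [1, 2]. In the non-symmetric problem, the matrices are transformed independently from the left and from the right. Shen and Kleinsteuber [3] minimize the off-norm for this problem over two complex oblique manifolds. Using the theory in [4], they obtain local quadratic convergence of a block-Jacobi method on exact data. In their experiment, the convergence becomes gradually slower as the noise level $\varepsilon$ grows.

In this work, we ask which law governs this slowdown. The Hessian is within $O(\varepsilon)$ of a block diagonal matrix, so a convergence factor $O(\varepsilon)$ per sweep is immediate. We show that this bound is not sharp for any cyclic ordering. For $m\ge 3$, at least three matrices and almost all data, the factor is asymptotic to a constant times a *fractional* power of $\varepsilon$ (Theorem 2). We also find the best and the worst orderings (Theorem 1), and extend the law to orthogonal joint diagonalization (Theorem 3). All statements are local and concern a fixed schedule as $\varepsilon\to0$. Adaptive pivot rules are not covered.

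Earlier work on inexact data includes local linear convergence of a gradient-based Jacobi method on the unitary group [5] and a small-noise analysis of the cyclic orthogonal method [6]. To our knowledge, the order of the convergence factor in $\varepsilon$ has not been determined for these Jacobi methods. For a single symmetric matrix, Mascarenhas [7] studied how the ordering affects the order of convergence.

Several of our tools are known. The influence of the ordering on Gauss–Seidel iterations is classical [8], and Perron–Frobenius arguments are used for coordinate descent in [9]. Fractional exponents of perturbed eigenvalues are described by min-plus cycle means, cf. Akian, Bapat and Gaubert [10]. The parallel depth of an ordering goes back to [11, 12]. The genericity theorem in [10] lets the leading coefficients of the matrix entries vary independently. Here they do not: for a fixed number of matrices, about $m^3$ first-order couplings depend on $O(m^2)$ parameters. Our main step is to exclude cancellations among them, by one explicit data set that serves all schedules at once.

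## 2 The block-Jacobi algorithm under noise

Throughout, $m\ge3$. We write $Gl(m)$ for the invertible complex $m\times m$ matrices and $\operatorname{spr}$ for the spectral radius. Let

$$C_i=A_L\Omega_iA_R^{\mathsf H}+\varepsilon E_i,\qquad i=1,\dots,n, \tag{1}$$

with $A_L,A_R\in Gl(m)$, diagonal $\Omega_i$, and $E_i\in\mathbb C^{m\times m}$. The vector $z_j\in\mathbb C^n$ collects the $j$-th diagonal entries of the $\Omega_i$. We assume that the $z_j$ are pairwise linearly independent, which is the uniqueness condition of [3]. Let $\mathcal D$ be the set of all such data $(A_L,A_R,(\Omega_i),(E_i))$. It is the complement of a proper complex algebraic subset of a vector space, hence open and connected.

For $X,Y\in Gl(m)$ with columns $x_j,y_k$, put $d_{jk}:=(x_j^{\mathsf H}C_iy_k)_{i=1}^n\in\mathbb C^n$. We regard $D=(d_{jk})$ as a matrix with vector entries. Up to a constant factor, the cost function of [3] is

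$$f(X,Y)=\sum_{j\ne k}\frac{\|d_{jk}\|^2}{\|x_j\|^2\|y_k\|^2}. \tag{2}$$

We consider $X$ and $Y$ modulo column scaling and use the local parameterization

$$\mu_{X,Y}(\Theta,\Xi):=\big(X(I+\Theta)^{\mathsf H},\,Y(I+\Xi)\big), \tag{3}$$

where $\Theta,\Xi$ have zero diagonal. It transforms $D$ into $(I+\Theta)D(I+\Xi)$.

A *pivot* is an ordered pair $p=(j,k)$ with $j\ne k$, so there are $N=m(m-1)$ pivots. The variables of $p$ are $w_p=(\theta_{jk},\xi_{jk})\in\mathbb C^2\cong\mathbb R^4$, and they move only the columns $x_j$ and $y_k$. We write $w=(w_p)_p$, and $\iota_p$ for the inclusion of the $p$-th block.

A *schedule* is a list $\sigma=(p_1,\dots,p_T)$ that contains every pivot. It is *cyclic* if $T=N$. The loop printed in [3] runs over $j<k$ only and so reaches half of the search directions. We take all ordered pairs, as the decomposition of the tangent space in [3] requires.

> **Algorithm 1** *Block-Jacobi algorithm with schedule $\sigma$*
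>
> Step 1: Choose an initial pair $(X,Y)$.
>
> Step 2: For $p=p_1,\dots,p_T$, let $\varphi(u):=f(\mu_{X,Y}(\iota_pu))$, $u\in\mathbb R^4$, and update
> $$(X,Y)\leftarrow\mu_{X,Y}\big(-\iota_p\,\nabla^2\varphi(0)^{-1}\nabla\varphi(0)\big).$$
>
> Step 3: Repeat Step 2, called a *sweep*, until convergence.

Rescaling the columns changes $u$ linearly, so the Newton step is well defined modulo scaling.

At $\varepsilon=0$ and $(X_0,Y_0)=(A_L^{-\mathsf H},A_R^{-\mathsf H})$, we have

$$f\circ\mu_{X_0,Y_0}(w)=\sum_{j\ne k}\frac{\|\theta_{jk}z_k+\xi_{jk}z_j\|^2}{\|x_j\|^2\|y_k\|^2}+O(\|w\|^3). \tag{4}$$

This Hessian is block diagonal and positive definite. For small $\varepsilon$, the implicit function theorem gives a locally unique critical point $(X_\varepsilon,Y_\varepsilon)=\mu_{X_0,Y_0}(w(\varepsilon))$. It is a strict local minimizer and is jointly real analytic in $\varepsilon$ and the data. Let $H$ be the Hessian of $f\circ\mu_{X_\varepsilon,Y_\varepsilon}$ at $0$, and put

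$$J_{pq}:=-H_{pp}^{-1}H_{pq},\qquad p\ne q.$$

Two pivots are *adjacent*, written $p\sim q$, if they have exactly one index in common. Any two distinct non-adjacent pivots have a common neighbour. Hence the graph distance $\operatorname{dist}(p,q)$ of distinct pivots is $1$ or $2$.

**Lemma 1.** *(i) The derivative at $(X_\varepsilon,Y_\varepsilon)$ of the step with pivot $p$ is the linear map $G_p$ that replaces $w_p$ by $\sum_{q\ne p}J_{pq}w_q$ and keeps the other blocks.*

*(ii) $J_{pq}=O(\varepsilon^{\operatorname{dist}(p,q)})$.*

*Proof.* (i) Work in the chart $\mu_{X_\varepsilon,Y_\varepsilon}$. Let $\Psi(w,u)$ be the point reached from $w$ by the update with parameter $\iota_pu$. Then $\Psi(w,0)=w$ and $\Psi(0,u)=\iota_pu$. The gradient of $f$ at $w$ is $Hw+O(\|w\|^2)$, so

$$\nabla\varphi(0)=(Hw)_p+O(\|w\|^2),\qquad \nabla^2\varphi(0)=H_{pp}+O(\|w\|).$$

The new point is therefore $w-\iota_pH_{pp}^{-1}(Hw)_p+O(\|w\|^2)$.

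(ii) By (4), $H_{pq}=O(\varepsilon)$ for $p\neq q$. Let $p=(j,k)$ and $q=(j',k')$ be distinct and non-adjacent. Only the terms $(j,k')$ and $(j',k)$ of (2) can depend on both $w_p$ and $w_q$. If $q=(k,j)$, these terms are absent and $H_{pq}=0$. Otherwise the four indices are distinct. With all other variables set to zero, the numerator of the term $(j,k')$ is

$$\|d_{jk'}+\theta_{jk}d_{kk'}+\xi_{j'k'}d_{jj'}+\theta_{jk}\xi_{j'k'}d_{kj'}\|^2 .$$

All four vectors are off-diagonal entries of $D$, and hence $O(\varepsilon)$. The same applies to the term $(j',k)$. Thus $H_{pq}=O(\varepsilon^2)$. ∎

We define the *convergence factor* as

$$r_\sigma(\varepsilon):=\operatorname{spr}M,\qquad M:=G_{p_T}\cdots G_{p_1}. \tag{5}$$

Since $M=0$ at $\varepsilon=0$, we have $r_\sigma(\varepsilon)<1$ for small $\varepsilon$. By [13, Theorems 10.1.3 and 10.1.4], the minimizer is then locally attracting. Moreover, $r_\sigma(\varepsilon)$ is the supremum of $\limsup_t\|w^{(t)}\|^{1/t}$ over all runs converging to it, where $w^{(t)}$ is the error after $t$ sweeps.

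## 3 The exponent of a schedule

Lemma 1 suggests recording the power of $\varepsilon$ carried by each block of the error. Give every pivot an integer *level* $h_p$, initially zero. A step at $p$ performs

$$h_p\leftarrow1+\min_{q\sim p}h_q. \tag{6}$$

Let $h^{(t)}$ be the vector of levels after $t$ sweeps.

**Lemma 2.** *Levels never decrease, and adjacent levels differ by at most one. There are integers $s_0\ge0$ and $L\ge s\ge1$ with $h^{(s_0+s)}=h^{(s_0)}+L\mathbf 1$.*

*Proof.* Suppose that adjacent levels differ by at most one before a step at $p$, and let $h'_p$ be the new level. Then $h'_p\ge h_p$. Every $q\sim p$ satisfies $h'_p-1\le h_q\le h_p+1\le h'_p+1$, which proves the first claim by induction.

Any two levels thus differ by at most two, so only finitely many level vectors occur modulo constants. Rule (6) commutes with adding a constant, which gives the periodicity. Each sweep raises the smallest level by at least one, so $L\ge s$. ∎

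**Definition 1 (Exponent and Depth).** *The* exponent *of $\sigma$ is $\kappa(\sigma):=L/s=\lim_t h_p^{(t)}/t$. For cyclic $\sigma$, the* depth *$\pi(\sigma)$ is the corresponding limit when $\min$ is replaced by $\max$ in (6).*

The depth is the average number of parallel stages per sweep, if every step is executed as soon as all earlier steps at adjacent pivots are finished, cf. [12]. The existence of this limit is part of the proof below. To compare schedules of different length at equal work, we use the exponent per $N$ steps, $N\kappa(\sigma)/T$.

Let $\chi=m-1$ for even $m$, and $\chi=m$ for odd $m$. The unordered index pairs can be split into $\chi$ classes, each consisting of disjoint pairs. A *round-robin* ordering runs through such classes one after another. The *row-cyclic* ordering takes the pairs $j<k$ lexicographically. In both, the pair $\{j,k\}$ stands for the two consecutive pivots $(j,k),(k,j)$.

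**Theorem 1.** *Let $m\ge3$.*

1. *Every cyclic schedule satisfies $\dfrac1{\kappa(\sigma)}+\dfrac1{\pi(\sigma)}=1$.*
2. *Every schedule satisfies $\dfrac{N\kappa(\sigma)}{T}\le\dfrac{\chi}{\chi-1}$, with equality for round-robin orderings.*
3. *The row-cyclic ordering has $\kappa=m/(m-1)$.*
4. *The smallest exponent of a cyclic schedule is $N/(N-1)$.*

*Proof.* 1. For $p\sim q$, give the arc $p\to q$ the weight $g(p,q)\in\{1,\dots,N-1\}$, the number of steps from an occurrence of $q$ to the next occurrence of $p$. Then $g(p,q)+g(q,p)=N$. Let $g_+$ and $g_-$ be the largest and the smallest mean weight of a closed walk. Reversing walks shows that $g_++g_-=N$.

Suppose that step number $t$ has pivot $p$, and consider the walks from $p$ that stop when their total weight first reaches $t$. Unrolling (6) shows that the new level of $p$ is the smallest number of arcs in such a walk. For the recursion with $\max$, it is the largest number.

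By removing cycles, a walk with $b$ arcs has weight between $bg_--O(1)$ and $bg_++O(1)$. Both bounds are attained up to $O(1)$ by moving to an extremal cycle and circling it. Hence $\kappa=N/g_+$ and $\pi=N/g_-$, which proves the claim.

2. By Lemma 2, a step raises a level by at most two. Say that $p$ *skips* $\ell$ if its level jumps from $\ell-1$ to $\ell+1$. At that moment all neighbours of $p$ have level exactly $\ell$, so none of them ever skips $\ell$.

The pivots that skip $\ell$ are thus pairwise non-adjacent, and there are at most $2\lfloor m/2\rfloor=N/\chi$ of them. Each step produces at most one new pair of a pivot and a level. Raising all levels to at least $\ell_0$ therefore takes at least $\ell_0(N-N/\chi)$ steps. Letting $\ell_0\to\infty$ gives $T\ge\kappa N(1-1/\chi)$.

A round-robin ordering has $\pi\le\chi$, so equality follows from part 1.

3. As in [11], assign the pair $\{j,k\}$ in sweep $t$ to stage $j+k+tm$. Within a sweep, $\{l,j\}$ precedes $\{l,k\}$ exactly when $j<k$, and $|j-k|<m$. Adjacent steps thus receive increasing stages, and $\pi\le m$.

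Conversely, the $m$ pivots $(1,2),(1,3),\dots,(1,m),(2,m)$ occur in this order and form a cycle of adjacent pivots. Hence $\pi=m$, and part 1 applies.

4. We have $g_+\le N-1$, with equality if consecutive pivots, including the last and the first, are adjacent. This holds for the list $(j,k)$ with $j=1,\dots,m-1$ and $k=m,m-1,\dots,j+1$, followed by the same list with each pair transposed. ∎

## 4 Analysis of the convergence factor

To connect the levels with (5), we rescale the error. For $\tau>0$, let $W(h):=\operatorname{diag}(\tau^{h_q}I)_q$. If a step at $p$ changes $h$ into $h'$, put

$$\widetilde G_p:=W(h')^{-1}G_pW(h).$$

Its $p$-th block row consists of the blocks

$$\tau^{h_q-h'_p}J_{pq},\qquad q\ne p, \tag{7}$$

and a zero diagonal block. Its other rows are those of the identity. We have

$$h_q-h'_p\ge-\operatorname{dist}(p,q). \tag{8}$$

For $q\sim p$ this is (6). Otherwise it follows by applying Lemma 2 to $q$ and a common neighbour.

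Let $\widetilde M$ be the product of the scaled steps in sweeps $s_0+1,\dots,s_0+s$. The scalings telescope, and

$$\widetilde M=\tau^{-L}\,W(h^{(s_0)})^{-1}M^s\,W(h^{(s_0)}),\qquad r_\sigma(\varepsilon)=\tau^{\kappa(\sigma)}(\operatorname{spr}\widetilde M)^{1/s}. \tag{9}$$

Now take $\tau=\varepsilon$. By Lemma 1 and (8), the blocks (7) extend to $\varepsilon=0$, jointly analytically in $\varepsilon$ and the data. Denote the value of $\widetilde M$ at $\varepsilon=0$ by $\widetilde M_0$. Continuity of the spectral radius yields the following.

**Lemma 3.** *For all data in $\mathcal D$ and every schedule,*

$$r_\sigma(\varepsilon)=(c_\sigma+o(1))\,\varepsilon^{\kappa(\sigma)}\quad(\varepsilon\downarrow0),\qquad c_\sigma=(\operatorname{spr}\widetilde M_0)^{1/s}.$$

*The entries of $\widetilde M_0$ are real analytic on $\mathcal D$.*

It remains to show that $\widetilde M_0$ is not always nilpotent. We construct data for which, on a suitable invariant subspace, all first-order couplings have the same sign and the second-order couplings of non-adjacent pivots vanish.

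**Lemma 4.** *For $m,n\ge3$, there are data in $\mathcal D$ such that $c_\sigma>0$ for every schedule $\sigma$.*

*Proof.* Let $\ell_1,\ell_2,\ell_3$ be the quadratic Lagrange polynomials for the nodes $-1,-2,-3$. Take $A_L=A_R=I$ and

$$(\Omega_i)_{jj}=\ell_i(j),\qquad (E_i)_{jk}=(i+j)(i+k),\qquad i=1,2,3,$$

with $\Omega_i=E_i=0$ for $i>3$. Write $e_{jk}:=((E_i)_{jk})_i$. Its first three entries are the values of $(t-j)(t-k)$ at the nodes, so interpolation gives

$$\langle z_l,e_{jk}\rangle=(l-j)(l-k). \tag{10}$$

Testing against $e_{jj}$ and $e_{kk}$ shows that $z_j,z_k$ are linearly independent for $j\neq k$. Each $\ell_i$ has constant sign on $[1,\infty)$, so

$$\langle z_j,z_k\rangle>0. \tag{11}$$

Finally,

$$\langle e_{jk},e_{ab}\rangle=\sum_{i=1}^3(i+j)(i+k)(i+a)(i+b)\quad\text{is symmetric in }j,k,a,b. \tag{12}$$

First, we locate the minimizer. The derivative of $f\circ\mu_{I,I}$ at $0$ is

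$$2\varepsilon\operatorname{Re}\sum_{j\ne k}\langle e_{jk},\theta_{jk}z_k+\xi_{jk}z_j\rangle+O(\varepsilon^2),$$

which is $O(\varepsilon^2)$ by (10). Hence $X_\varepsilon,Y_\varepsilon=I+O(\varepsilon^2)$. At the minimizer,

$$d_{jj}=z_j+O(\varepsilon),\qquad d_{jk}=\varepsilon e_{jk}+O(\varepsilon^2)\quad(j\ne k).$$

The data are real, so $X_\varepsilon,Y_\varepsilon$ are real by local uniqueness. Thus $f\circ\mu_{X_\varepsilon,Y_\varepsilon}$ is invariant under $w\mapsto\overline w$, and $H$ does not couple real and imaginary parts. The space $\mathcal S$ of purely imaginary $w$ is therefore invariant under every $G_p$ and every $W(h)$.

Secondly, we compute $H$ on $\mathcal S$. Use real coordinates $u,v$ with

$$\Theta=\sqrt{-1}\,U,\qquad \Xi=-\sqrt{-1}\,V,\qquad U_{jk}=\frac{u_{jk}}{j-k},\qquad V_{jk}=\frac{v_{jk}}{j-k}.$$

Then $(I+\Theta)D(I+\Xi)=D+UDV+\sqrt{-1}\,(UD-DV)$. The quadratic part of the numerator of the term $(j,k)$ in (2) is

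$$\Big\|U_{jk}d_{kk}-V_{jk}d_{jj}+\sum_{l\ne j,k}(U_{jl}d_{lk}-V_{lk}d_{jl})\Big\|^2+2\sum_{a\ne j,\;b\ne k}U_{ja}V_{bk}\langle d_{jk},d_{ab}\rangle. \tag{13}$$

The denominator has constant term $1+O(\varepsilon^2)$ and no linear term on $\mathcal S$. Its quadratic terms are multiplied by $\|d_{jk}\|^2=O(\varepsilon^2)$, and they couple only pivots in a common row or column.

For distinct $j,k,l$, the terms of order $\varepsilon$ in (13) that couple different pivots are, by (10),

$$\begin{aligned}
-2\varepsilon U_{jk}V_{lk}\langle z_k,e_{jl}\rangle&=-2\varepsilon\,u_{jk}v_{lk},\\
-2\varepsilon V_{jk}U_{jl}\langle z_j,e_{lk}\rangle&=-2\varepsilon\,v_{jk}u_{jl},\\
2\varepsilon U_{jl}V_{lk}\langle e_{jk},z_l\rangle&=-2\varepsilon\,u_{jl}v_{lk}.
\end{aligned} \tag{14}$$

The two remaining candidates contain $\langle z_k,e_{lk}\rangle=0$ and $\langle z_j,e_{jl}\rangle=0$. The three lines of (14) cover the three ways in which pivots can be adjacent: a common column, a common row, or the form $(j,l),(l,k)$.

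Distinct non-adjacent pivots are coupled only through monomials $U_{ja}V_{bk}$ with four distinct indices. The coefficient of such a monomial in (13) is

$$2\langle d_{jk},d_{ab}\rangle-2\langle d_{ak},d_{jb}\rangle=O(\varepsilon^3), \tag{15}$$

by (12).

At $\varepsilon=0$, the diagonal block of $p=(j,k)$ belongs to the form $\|u_{jk}z_k-v_{jk}z_j\|^2/(j-k)^2$. It is positive definite, and its off-diagonal entry is negative by (11). Its inverse is therefore entrywise positive. Together with (14) and (15), this gives on $\mathcal S$

$$J_{pq}=\varepsilon K_{pq}+O(\varepsilon^2)\quad(p\sim q),\qquad J_{pq}=O(\varepsilon^3)\quad(\operatorname{dist}(p,q)=2).$$

Here $K_{pq}$ is the product of a positive matrix and a nonzero nonnegative matrix. It is thus nonnegative and has no zero row.

Finally, let $\tau=\varepsilon\to0$ in (7). On $\mathcal S$, the limit is $K_{pq}$ if $q$ is a neighbour attaining the minimum in (6), and zero otherwise. At least one neighbour attains the minimum. So each limiting step maps entrywise positive vectors of $\mathcal S$ to entrywise positive vectors, and the same holds for every power of $\widetilde M_0$. Hence $\widetilde M_0$ is not nilpotent. ∎

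**Theorem 2.** *Let $m,n\ge3$. For almost all data in $\mathcal D$ and for every schedule $\sigma$, the convergence factor of Algorithm 1 satisfies*

$$\lim_{\varepsilon\downarrow0}\frac{r_\sigma(\varepsilon)}{\varepsilon^{\kappa(\sigma)}}=c_\sigma\in(0,\infty).$$

*For the remaining data in $\mathcal D$, the limit exists and is finite.*

*Proof.* By Lemma 3, the limit exists, and it vanishes exactly when $\widetilde M_0^{\,4N}=0$. This is a real analytic condition on the connected open set $\mathcal D$. By Lemma 4 it does not hold identically, so it defines a closed null set. There are only countably many schedules. ∎

The data in Lemma 4 are real, so the same proof applies if the $E_i$ are restricted to be real.

The two size conditions are necessary. For $m=2$, the two pivots act on separate terms of (2). For $n=2$, the data form a regular pencil with distinct eigenvalues, which remains exactly diagonalizable under small noise. In both cases $H$ is block diagonal and $r_\sigma(\varepsilon)=0$.

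## 5 Jacobi rotations for orthogonal joint diagonalization

We now turn to the algorithm of Cardoso and Souloumiac [1] in the real case. Let $C_i=A\Omega_iA^{\mathsf T}+\varepsilon E_i$, with $A$ orthogonal, the $E_i$ real symmetric, and pairwise distinct $z_j\in\mathbb R^n$. For orthogonal $X$ and $d_{jk}=(x_j^{\mathsf T}C_ix_k)_i$, the off-norm equals $-\sum_j\|d_{jj}\|^2$ up to an additive constant.

Pivots are now unordered pairs, so $N=m(m-1)/2$. A step applies the optimal rotation in the pivot plane, with angle in $(-\pi/4,\pi/4]$. Adjacency, schedules and $\kappa(\sigma)$ are defined as before.

Lemma 2 and Theorem 1 hold with this $N$, by the same proofs. In part 2, a set of pairwise non-adjacent pivots has at most $\lfloor m/2\rfloor=N/\chi$ elements. In part 4, the transposed list is omitted.

**Theorem 3.** *Let $m\ge3$ and $n\ge2$, and fix $A$. For almost all $(\Omega_i),(E_i)$ and every schedule $\sigma$, the convergence factor of the rotation algorithm at the local minimizer near $A$ is $(c_\sigma+o(1))\varepsilon^{\kappa(\sigma)}$ as $\varepsilon\downarrow0$, with $c_\sigma>0$.*

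*Proof.* Replacing $E_i$ by $A^{\mathsf T}E_iA$, we may assume $A=I$. The set of admissible data is connected, since $z_j=z_k$ has codimension $n\ge2$. Use the chart $X\exp\Theta$ with $\Theta$ skew-symmetric. Up to second order, $d_{jj}$ becomes

$$d_{jj}+2\sum_a\theta_{aj}d_{aj}+\sum_{a,b}\theta_{aj}\theta_{bj}d_{ab}-\sum_{a,l}\theta_{al}\theta_{jl}d_{aj}.$$

The linear part of the cost is thus $4\sum_{j<k}\theta_{jk}\langle d_{jj}-d_{kk},d_{jk}\rangle$. Its quadratic part is

$$\begin{aligned}
&\sum_{j<k}\big(2\|d_{jj}-d_{kk}\|^2-8\|d_{jk}\|^2\big)\theta_{jk}^2\\
&\quad-\sum_{j<k}\sum_{l\ne j,k}\big(2\langle2d_{ll}-d_{jj}-d_{kk},d_{jk}\rangle+8\langle d_{jl},d_{kl}\rangle\big)\theta_{jl}\theta_{kl}.
\end{aligned} \tag{16}$$

At $\varepsilon=0$ and $X=I$, this form is diagonal and positive definite, so an analytic branch of local minimizers exists. Along it, adjacent pivots have coupling $O(\varepsilon)$, and disjoint pivots are not coupled at all.

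Along a single rotation, the cost is a constant plus a sinusoid in $4\theta$. Near the minimizer, the optimal angle is therefore analytic and agrees with the Newton step to first order. Hence Lemmas 1 and 3 carry over.

In place of Lemma 4, take

$$z_j=(j,j^2,0,\dots,0),\qquad e_{jk}=(-j-k,1,0,\dots,0).$$

Then $\langle z_l,e_{jk}\rangle=(l-j)(l-k)-jk$. In particular $\langle z_j-z_k,e_{jk}\rangle=0$, so the gradient at $I$ is $O(\varepsilon^2)$ and the minimizer is $I+O(\varepsilon^2)$.

Substitute $\theta_{jl}=u_{jl}/(l-j)$ with $u_{jl}=u_{lj}$. Every coupling term in (16) becomes $(-4\varepsilon+O(\varepsilon^2))\,u_{jl}u_{kl}$. Thus $J_{pq}=\varepsilon K_{pq}+O(\varepsilon^2)$ with $K_{pq}>0$ for $p\sim q$, and $J_{pq}=0$ otherwise. The last paragraph of the proof of Lemma 4 and the proof of Theorem 2 now apply. ∎

Table 1 lists some values from Theorem 1. In the orthogonal algorithm, merely reversing the inner loop of the row-cyclic ordering gives the worst cyclic exponent. For the dimensions $m=5$, $n=20$ of the experiment in [3], the row-cyclic sweep generically has a factor of order $\varepsilon^{5/4}$, and no periodic schedule has a larger exponent at equal work. These are asymptotic statements: the constant $c_\sigma$ and the range of $\varepsilon$ in which the leading term dominates depend on the data and the schedule.

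**Table 1.** Exponents $\kappa$ of the convergence factor for almost all data.

| $m$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Round-robin (optimal) | 3/2 | 3/2 | 5/4 | 5/4 | 9/8 |
| Row-cyclic | 3/2 | 4/3 | 5/4 | 6/5 | 10/9 |
| Worst cyclic, orthogonal | 3/2 | 6/5 | 10/9 | 15/14 | 45/44 |
| Worst cyclic, NsJD | 6/5 | 12/11 | 20/19 | 30/29 | 90/89 |
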